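# k-median with many clusters and few counts

Claude

*Autonomous unpublished manuscript*

## 1 Problem

We observe a $p\times q$ count matrix $\boldsymbol A$, such as the mode-1 unfolding of an order-$K$ tensor with $q=p^{K-1}$, where

$$A_{ji}\sim \mathrm{Poi}(X_{ji})\ \text{ independently},\qquad \boldsymbol X_{j:}=\theta_j\mu_j .$$

Here $\theta_j\ge0$ is a degree, and the probability vector $\mu_j$ depends on $j$ only through its cluster $z_j\in[r]$. Let $\mathcal P$ be the set of all such $\boldsymbol X$ with $\sum_j\theta_j\le N$. Nothing is assumed about degree heterogeneity, cluster sizes, separation, singular values or the other modes. Throughout, $2\le r\le p\le q$ and $N\ge p$, and $r,N$ are known. The symbols $c,C$ and $\lesssim$ involve only absolute constants.

We measure a labeling $\hat z$ by its weighted k-median cost on the true normalized rows,

$$\ell(\hat z)=\frac1N\min_{x_1,x_2,\ldots}\sum_{j=1}^p\theta_j\|\mu_j-x_{\hat z_j}\|_1,$$

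where the centers are probability vectors.

This loss controls misclassification. If distinct clusters are $\Delta$ apart in $\ell_1$, each center is at distance less than $\Delta/2$ from at most one of them. Hence $\sum_{j:z_j\ne\pi(\hat z_j)}\theta_j\le 2N\ell(\hat z)/\Delta$ for some map $\pi:[r]\to[r]$. The map is a permutation once this bound is below the total degree of each of the $r$ clusters.

Hu (2021) compares weighted k-median and k-means in the degree-corrected tensor block model. Both are applied to a denoised tensor, and the analysis of k-means needs bounded degrees. We ask how small any method can make the k-median loss, and what can be achieved in polynomial time.

**Theorem 1 (Statistical rate).** *There is an estimator with at most $r$ classes such that, for every $\boldsymbol X\in\mathcal P$, with probability at least $0.9$,*

$$\ell(\hat z)^4\lesssim \frac{pqr\,(N+qr)\log r}{N^3}.$$

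*Conversely, let $r\le c_0p$ for a small absolute constant $c_0$. For every estimator, even one with $p/4$ classes, there is $\boldsymbol X\in\mathcal P$ such that, with probability at least $1/2$,*

$$\ell(\hat z)^4\gtrsim \min\left\{1,\ \frac{pqr\,(N\log r+qr)}{N^3}\right\}.$$

Since $\ell\le2$, this determines the rate up to a factor $(\log r)^{1/4}$. It determines the rate up to a constant when $N\ge qr$ or $r$ is bounded.

**Theorem 2 (Polynomial time).** *There is a randomized estimator with at most $r$ classes, computable in time polynomial in $q$ and $N$, such that, for every $\boldsymbol X\in\mathcal P$, with probability at least $0.9$,*

$$\ell(\hat z)^4\lesssim \frac{pq\,\big(\min\{r^2,p\}\,N+qr^2\big)}{N^3}\,\log^C(qN).$$

The second term is necessary by Theorem 1. For the first term we use the following *flat prior*, with $\Delta\le1/2$. Draw the $z_j$ independently and uniformly from $[r]$, form $\lfloor q/2\rfloor$ pairs of columns, and draw independent uniform signs $\sigma_{ai}$. Row $j$ has means $x(1\pm\Delta\sigma_{z_ji})$ on pair $i$, where $x=N/(pq)$. An unpaired column is zero. For rows $j\ne l$, put $\mathrm{Corr}(F)=\mathbb E[F\,\mathbb 1\{z_j=z_l\}]/\sqrt{\mathbb EF^2}$. A positive constant has correlation $1/r$.

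**Theorem 3 (Low-degree bound).** *Under the flat prior, let $D\ge2$ and*

$$\Delta^4\le D^{-C}\,\frac{pq\min\{r^2,p\}}{N^2}.$$

*Then every polynomial $F(\boldsymbol A)$ of degree at most $D$ has $\mathrm{Corr}(F)\le\sqrt2/r$. In contrast, if $r\le c_0p$, any estimator with $r$ classes that has $\ell(\hat z)\le c\Delta$ with probability $0.9$ yields, for some pair of rows, a statistic with correlation at least $c/\sqrt r$.*

Up to logarithms, and for $r\le c_0p$, the number of counts needed for a small loss $\varepsilon$ is therefore

$$N\approx\frac{\sqrt r\,\sqrt{pq}}{\varepsilon^2}+\frac{p^{1/3}(qr)^{2/3}}{\varepsilon^{4/3}}.$$

Our polynomial-time estimator replaces $\sqrt r$ by $\min\{r,\sqrt p\}$, and Theorem 3 is evidence that this is unavoidable. With at most one count per column on average ($N\le q$), there is no computational gap beyond logarithms.

**Earlier work.** We know of two earlier routes to guarantees without structure on the columns. Estimating $\boldsymbol X$ in $\ell_1$ first needs $N\gtrsim qr/\varepsilon^2$ (Jain and Orlitsky, 2020; Chhor et al., 2024). With equal degrees, testing every pair of rows needs about $pq^{2/3}$ counts for constant $\varepsilon$ (Diakonikolas et al., 2021). For $K=3$ and constant $\varepsilon$, Theorem 2 lowers the better of these from $p^2$ to $p^{5/3}$ when $r$ is bounded, and from $p^{7/3}$ to $p^2$ when $r=\sqrt p$. Both exponents are optimal.

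Results at the smaller scale $\sqrt{pq}$ use homogeneous or block-structured columns (Feldman et al., 2015; Braun and Tyagi, 2022). Weighted k-median goes back to Gao et al. (2018), and tensor block models are treated by Han et al. (2022) and Hu and Wang (2023). The expression $p^{1/3}q^{2/3}$ is known from independence testing (Levi et al., 2013; Diakonikolas and Kane, 2016), and a related tradeoff arises in supervised classification (Gerber and Polyanskiy, 2024). Kumar et al. (2025) cluster distributions into two groups by adaptive sampling. The contrast between $\sqrt r$ and $\min\{r,\sqrt p\}$ was found for isotropic Gaussian mixtures by Even et al. (2024). Here each cluster has its own unknown noise profile, which may be impossible to estimate.

The upper bounds rest on three lemmas, proved in Section 5. Let $\Lambda=C_1\log(qN)$ with $C_1$ large.

**Lemma 1 (Comparison on one column).** *Let $f\sim\mathrm{Poi}(\alpha)$ and $g\sim\mathrm{Poi}(\beta)$ be independent. With $0/0=0$, put*

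$$s=s(f,g)=\frac{f-g}{f+g},\qquad W=s\,(2\alpha-f-g),\qquad d=d(\alpha,\beta)=(\alpha-\beta)^2\,\frac{1-e^{-\alpha-\beta}}{\alpha+\beta}.$$

*Then $\mathbb EW\ge d-(\alpha-\beta)e^{-2\beta}$, and for $0\le\lambda\le c$,*

$$\log\mathbb E\,e^{-\lambda W+2\lambda^2\alpha s^2}\le-\lambda\mathbb EW+C\lambda^2\big(d+\min\{1,\alpha+\beta\}\big).$$

**Lemma 2 (Gap-free k-means).** *Let $\boldsymbol X\in\mathbb R_+^{p'\times q'}$ have at most $k$ distinct rows, row sums at most $n$, and column sums at most $L$, where $L\ge1$. From two independent Poisson copies, one can compute in polynomial time a partition into at most $k$ classes whose expected k-means cost on the rows of $\boldsymbol X$ is $\lesssim k(\sqrt{nL}+L)\log^3(2p'q')$.*

**Lemma 3 (From test functions to $r$ classes).** *Let the $\theta_j\in[1,N]$ be known powers of two, and let $\Phi\subset\mathbb R^q$ be a fixed finite set. From $\Lambda$ independent copies of $\boldsymbol A$, one can compute in time polynomial in $q,N,|\Phi|$ a partition with the following property. With probability at least $1-2p\Lambda|\Phi|e^{-c\Lambda}$, it has at most $r$ classes, and all $j,l$ in a common class satisfy*

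$$\langle\phi,\mu_j-\mu_l\rangle^2\le\frac{8\langle\phi^2,\mu_j+\mu_l\rangle}{\min\{\theta_j,\theta_l\}}\qquad\text{for all }\phi\in\Phi .$$

The argument has four parts.

1. Replace the degrees by the observed row sums $n_j$. With probability $0.99$ we have $\sum_j|n_j-\theta_j|\le100\sqrt{pN}$. Then $\sum_jn_j\lesssim N$, and $\ell$ changes by $O(\sqrt{p/N})$, which both upper bounds absorb. We condition on the $n_j$ and drop empty rows. Row $j$ now consists of $n_j$ independent draws from $\mu_j$.

2. For Theorem 1, compare labelings using training batches of equal size, so that the unknown bias cancels (Section 2).

3. For Theorem 2, divide the rows into groups whose noise can be flattened, while cutting the true clusters into few pieces. Use k-means inside the groups to propose test functions, and apply Lemma 3 (Section 3).

4. For the lower bounds, use the flat prior and a second prior in which heavy columns hide the informative ones (Section 4).

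For $R\subset[p]$, write $\theta(R)=\sum_{j\in R}\theta_j$ for its mass and $\nu_R=\sum_{j\in R}\theta_j\mu_j/\theta(R)$ for its mean.

## 2 k-median by exhaustive search

We prove the upper bound in Theorem 1. Put

$$H=Cp\log r,\qquad \Psi(m)=\big[Hqr\,m\,(m+qr)\big]^{1/4}.$$

We have $H\lesssim qr$, and the goal is $N\ell(\hat z)\lesssim\Psi(N)$.

1. **Known intensities.** Draw $n_j'\sim\mathrm{Poi}(n_j)$ conditioned on $n_j'\le n_j$. Keep $n_j'$ observations of row $j$ and divide them at random into three parts. Redefine $\theta_j=n_j/3$. The result has the law of three independent Poisson copies with means $\theta_j\mu_j$, conditioned on an event of probability at least $2^{-p}$. We analyze unconditioned copies and multiply the failure probability by $2^p$.

2. **The comparison statistic.** Fix $R$ with $m=\theta(R)\ge CH$, and let $t=m/(4r)$. Call a labeling *$R$-balanced* if each of its nonempty classes within $R$ has mass at least $t$. By thinning, such a class $a\subset R$ provides $b_a=\lfloor\theta(a)/t\rfloor$ independent Poisson vectors with mean $t\nu_a$. We call them batches.

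   For $R$-balanced $y,y'$, take the batches of $y$ from the first copy and those of $y'$ from the second. With $\boldsymbol A''$ the third copy, define

   $$T_R(y,y')=\sum_{j\in R}\ \operatorname*{avg}_{f,g}\ \sum_{i=1}^q\Big[A''_{ji}\,s(f_i,g_i)-\frac{\theta_j}{2t}(f_i-g_i)\Big].$$

   The average is over batches $f$ of class $y_j$ and $g$ of class $y'_j$. The statistic $T_R(y,y')$ has the law of $-T_R(y',y)$. The use of a bounded antisymmetric score is inspired by $\rho$-estimation (Baraud et al., 2017).

3. **Its lower tail.** Let $y=z$ be the truth. For a batch $f$ of class $a$ and a batch $g$ of class $a'$, denote their means by $\alpha_f,\beta_g$ and put $\gamma_{fg}=\theta(a\cap a')/(tb_ab_{a'})$. Then

   $$\sum_g\gamma_{fg}\le2,\qquad\sum_f\gamma_{fg}\le2,\qquad\sum_{f,g}\gamma_{fg}=4r,\qquad\sum_f\gamma_{fg}(\alpha_f-\beta_g)=0. \tag{1}$$

   Integrate out $\boldsymbol A''$, using $e^{-u}-1\le-u+u^2$ for $|u|\le1$ and convexity of the square. This gives

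   $$\mathbb E\,e^{-\lambda T_R(z,y')}\le\mathbb E\prod_{f,g}U_{fg}^{\gamma_{fg}/2},\qquad U_{fg}=\exp\sum_i\big[-\lambda W_{fgi}+2\lambda^2\alpha_{fi}\,s(f_i,g_i)^2\big],$$

   where $W_{fgi}$ is the variable of Lemma 1 for $(f_i,g_i)$.

   Finner's (1992) inequality states that $\mathbb E\prod U_e^{w_e}\le\prod(\mathbb EU_e)^{w_e}$ for nonnegative functions of independent variables, provided that the exponents of the functions involving any one variable sum to at most one. It applies by (1). Put $\Gamma=\sum_{f,g,i}\gamma_{fg}\,d(\alpha_{fi},\beta_{gi})$. The last identity in (1) cancels the terms $(\alpha-\beta)e^{-2\beta}$ of Lemma 1, so

   $$\log\mathbb E\,e^{-\lambda T_R(z,y')}\le-\lambda\Gamma/2+C\lambda^2\big(\Gamma+\min\{m,qr\}\big).$$

   Choose $\lambda=c\sqrt{H/\min\{m,qr\}}$. With probability at least $1-e^{-H}$,

   $$T_R(z,y')\ge\Gamma/4-\tau_R,\qquad\tau_R:=C\sqrt{H\min\{m,qr\}}. \tag{2}$$

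4. **Two rejection rules.** Reject a candidate $y'\in[r]^p$ if $T_R(y,y')>\tau_R$ for some $R$ and $y$ for which the statistic is defined.

   The second rule uses the theorem of Diakonikolas et al. (2021). Equality of two distributions on $k$ points can be tested against $\ell_1$ distance at least $\varepsilon$, with error probability $e^{-H}$, from

   $$O\big(k^{2/3}H^{1/3}\varepsilon^{-4/3}+(\sqrt{kH}+H)\varepsilon^{-2}\big)$$

   samples of each. For every $R$ of mass $m\ge CH$, apply it to the distributions $\theta(R\cap a)\nu_{R\cap a}(i)/m$ and $\theta(R\cap a)\nu_a(i)/m$ on pairs $(a,i)$, where $a$ ranges over the full classes of $y'$. Thinning two copies gives $\mathrm{Poi}(m)$ samples of each, and hence at least $m/2$ except with probability $2e^{-H}$. So we can take $\varepsilon=C\Psi(m)/m$. Reject $y'$ if any of these tests rejects.

   Output any surviving $\hat z$. Take a union bound over the $2^pr^p$ choices of a set and a labeling, and include the factor $2^p$ from step 1. With probability $0.99$, the truth survives, (2) always holds, and none of the equality tests errs.

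5. **Survivors are accurate on balanced sets.** Suppose that $z$ and $\hat z$ are both $R$-balanced and $m\ge CH$. By (2), $\Gamma\le8\tau_R$. Since $d(\alpha,\beta)\ge(\alpha-\beta)^2/(1+\alpha+\beta)$, Cauchy–Schwarz gives

   $$\sum_a\sum_{j\in R\cap a}\theta_j\|\mu_j-\nu_{R\cap a}\|_1=\sum_{f,g}\gamma_{fg}\|\alpha_f-\beta_g\|_1\le\sqrt{\Gamma(4qr+2m)}\lesssim\Psi(m),$$

   where $a$ ranges over the classes of $\hat z$. The second rule gives $\sum_a\theta(R\cap a)\|\nu_{R\cap a}-\nu_a\|_1\lesssim\Psi(m)$. Therefore

   $$\sum_a\sum_{j\in R\cap a}\theta_j\|\mu_j-\nu_a\|_1\lesssim\Psi(m). \tag{3}$$

   If $m<CH$, then (3) holds because $2m\lesssim\Psi(m)$.

6. **Peeling.** Start with $U=[p]$ and fix the threshold $\theta(U)/(4r)$. Repeatedly delete the remaining rows of any class of $z$ or $\hat z$ whose remaining mass is positive but below the threshold. There are at most $2r$ deletions, so at most half of the mass is deleted. Both labelings are balanced on the set $R_0$ that remains.

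   Repeat with $U$ equal to the set of deleted rows. This partitions the rows into sets $R_0,R_1,\ldots$ with $\theta(R_h)\lesssim2^{-h}N$, each satisfying (3). The centers in (3) do not depend on $R$, so

   $$N\ell(\hat z)\lesssim\sum_{h\ge0}\Psi(2^{-h}N)\lesssim\Psi(N).\qquad\square$$

## 3 k-means after splitting

We prove Theorem 2. Write $a\preceq b$ for $a\le\Lambda^Cb$. "With high probability" means except with probability $e^{-c\Lambda}$. We use polynomially many such events, so all of them hold with probability $0.99$.

1. **Independent copies.** Set aside rows with $n_j<\Lambda^4$, and put them in any class at the end. Their contribution to $N\ell$ is $\preceq p$, which the bound absorbs. For the other rows, redefine $\theta_j$ as the largest power of two not exceeding $n_j/(2\Lambda^3)$. With high probability there are enough observations to simulate $\Lambda^3$ independent Poisson copies with means $\theta_j\mu_j$. Also $n_j\preceq\theta_j$ and $\sum_j\theta_j\le N$. Every operation below uses fresh copies.

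   We build a forest whose nodes are sets of rows. Its at most $\Lambda$ roots are the sets of rows with a common value of $\theta_j$.

2. **Flattening a node.** Let $S$ be a node with common degree $n$, and put $L_S=1+\theta(S)/q$. Let $Y_i$ be the total count of column $i$ over $S$, with mean $\lambda_i=\theta(S)\nu_S(i)$. Following the splitting idea of Diakonikolas and Kane (2016), define

   $$w_i=w_i(S)=1+\lceil Y_i/L_S\rceil,\qquad\langle u,v\rangle_w=\sum_iu_iv_i/w_i .$$

   With high probability, $\lambda_i\le2Y_i+\Lambda$ and $\sum_iY_i\le2\theta(S)+\Lambda$. Hence

   $$\lambda_i/w_i\le\Lambda L_S,\qquad\sum_iw_i\le\Lambda q,\qquad\|u\|_1^2\le\Lambda q\,\|u\|_w^2. \tag{4}$$

   We also use $\max_i|u_i|/w_i\le\|u\|_w$.

3. **Splitting a node.** If $r^2\le p$, every root is declared *terminal*, and we put $L=1+N/q$.

   If $r^2>p$, put $L=1$. All rows of a root with $n<\Lambda^{10}\sqrt q$ *retire* immediately. Any other node with $\theta(S)\le q$ is terminal. At each remaining node, (4) gives

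   $$\|\mu_j\|_w^2\ge\frac1{\Lambda q},\qquad\frac1{|S|}\sum_{j\in S}\langle\mu_j,\mu_l\rangle_w\le\frac{2\Lambda}q\quad(l\in S). \tag{5}$$

   The statistic $\langle\boldsymbol A_{j:},\boldsymbol A'_{l:}\rangle_w/n^2$ is unbiased for $\langle\mu_j,\mu_l\rangle_w$. Its variance is at most

   $$\|\mu_j\|_w\|\mu_l\|_w\big[n^{-2}+(\|\mu_j\|_w+\|\mu_l\|_w)/n\big]\le3\Lambda^{-9}\|\mu_j\|_w^2\|\mu_l\|_w^2 .$$

   With high probability, the median $\hat g_{jl}$ of $\Lambda$ repetitions has error at most $\Lambda^{-4}\|\mu_j\|_w\|\mu_l\|_w$. Then $\hat c_{jl}=\hat g_{jl}/\sqrt{\hat g_{jj}\hat g_{ll}}$ is within $\Lambda^{-3}$ of the true cosine $c_{jl}$.

   Retire the rows with $\hat g_{jj}\le32\Lambda/q$. Give each remaining row $l$ an independent standard exponential variable $e_l$. Assign each remaining row $j$ to the $l$ minimizing $e_l\exp(-\Lambda\hat c_{jl})$. The rows assigned to one $l$ form a child of $S$. This is a form of the exponential-clock partition of Miller et al. (2015).

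4. **The forest is shallow and cuts few pieces.** With high probability, $e_j/e_l\le e^{\Lambda/2}$ for all $j,l$. Since $\hat c_{jj}=1$, a row $j$ assigned to $l$ has $\hat c_{jl}\ge1/2$, so $c_{jl}\ge1/4$. Both rows have squared norm at least $16\Lambda/q$, and thus $\langle\mu_j,\mu_l\rangle_w\ge4\Lambda/q$. By (5), every child has at most $|S|/2$ rows. The depth is therefore less than $\Lambda$.

   The rows $j$ of one true cluster share the numbers $v_l=\exp(\Lambda c_{jl})$. Put $\kappa=\exp(2\Lambda^{-2})$. If any of these rows is assigned to $l$, then $e_l/(\kappa v_l)\le e_{l'}/v_{l'}$ for all $l'\ne l$. This event has probability at most $\kappa v_l/\sum_{l'}v_{l'}$. So the cluster meets at most $\kappa$ children in expectation.

   Let $r_S$ be the number of true clusters meeting $S$, and let $r'$ be the sum of $r_S$ over terminal nodes. Stop the process, for the analysis, if an estimate fails. Iterating the last bound and summing over depths and roots gives $\mathbb Er'\le\Lambda^2\kappa^\Lambda r$. Thus $r'\preceq r$ with probability $0.99$.

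5. **k-means in terminal nodes.** In a terminal node, split column $i$ uniformly at random into $w_i$ columns. The entries remain independent and Poisson, the Euclidean norm becomes $\|\cdot\|_w$, and the mean column sums are $\preceq L$. Apply Lemma 2 for every $k=1,\ldots,|S|$.

   For the analysis, take $k=r_S$. Let $G_j$ be the resulting class of $j$, and put $\rho_j=\|\mu_j-\nu_{G_j}\|_{w(S)}$. Let $M_j\ge\theta_j$ be the smaller of $\theta(G_j)$ and the mass of the true cluster of $j$ within $S$. Lemma 2 and Cauchy–Schwarz give

   $$\mathbb E\sum_{j\in S}\theta_j\rho_j\preceq\Big[r_S\Big(\sqrt{L|S|\theta(S)}+L|S|\Big)\Big]^{1/2}.$$

   Sum over $S$, apply Cauchy–Schwarz twice, and use $Lp\le2N$. With probability $0.99$, the rows of terminal nodes satisfy

   $$\sum_j\theta_j\rho_j\preceq\sqrt{r'}\,(LpN)^{1/4},\qquad\sum_j\theta_j/M_j\le2r'. \tag{6}$$

6. **The output.** A *candidate* is a pair $(S,G)$, where $S$ is a node and $G\subset S$ is a singleton or a class produced in step 5 for any $k$. For each two candidates $(S,G)$ and $(S',G')$, put $w=w(S)+w(S')$ and

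   $$\phi_i=\big(\hat\nu_G(i)-\hat\nu_{G'}(i)\big)/w_i .$$

   Here $\hat\nu_G=\sum_{j\in G}\boldsymbol A_{j:}/\theta(G)$, and the two estimates use independent copies. Let $\Phi$ contain $\Lambda$ independent repetitions of each $\phi$. It has polynomial size. Output the partition of Lemma 3.

7. **Rows in one output class are close.** Fix $j,l$, and put $n=\min\{\theta_j,\theta_l\}$, $u=\mu_j+\mu_l$ and $h=\mu_j-\mu_l$. For any two candidates, each repetition of $\phi$ has probability at least $1/2$ of meeting two conditions: $\langle\phi,h\rangle$ is within two standard deviations of its mean, and $\langle\phi^2,u\rangle$ is at most four times its mean. With high probability some repetition meets both. If $j,l$ share an output class, Lemma 3 then gives

   $$\big(\mathbb E\langle\phi,h\rangle\big)^2\lesssim\operatorname{Var}\langle\phi,h\rangle+\mathbb E\langle\phi^2,u\rangle/n. \tag{7}$$

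   Write $\delta=\|h\|_w$, so that $\|h\|_1\preceq\sqrt q\,\delta$.

   *Suppose both rows lie in terminal nodes.* Use $G_j$ and $G_l$, and put $\rho=\rho_j+\rho_l$ and $M=\min\{M_j,M_l\}\ge n$. By (4),

   $$u_i/w_i\preceq L/M,\qquad\operatorname{Var}\big(\hat\nu_{G_j}(i)-\hat\nu_{G_l}(i)\big)/w_i\preceq L/M^2.$$

   Consequently

   $$\mathbb E\langle\phi,h\rangle\ge\delta^2-\delta\rho,\qquad\operatorname{Var}\langle\phi,h\rangle\preceq\frac{\delta^2L}{M^2},\qquad\mathbb E\langle\phi^2,u\rangle\preceq\frac{(\delta+\rho)^2L}M+\frac L{M^2}.$$

   Either $\delta\le2\rho$, or (7) gives $\delta^4\preceq\delta^2L/(Mn)+L/(M^2n)$. In both cases,

   $$\|h\|_1\preceq\sqrt q\,\Big[\rho+L^{1/2}(Mn)^{-1/2}+L^{1/4}M^{-1/2}n^{-1/4}\Big]. \tag{8}$$

   *Suppose one row, say $j$, retired.* We claim that

   $$\|h\|_1\preceq q^{1/4}n^{-1/2}. \tag{9}$$

   This is trivial if $n<\Lambda^{10}\sqrt q$. Otherwise use the singleton $\{j\}$ at the node where it retired, and $\{l\}$ at any node containing it. Then $\|\mu_j\|_w^2\preceq1/q$, so $B:=\|u\|_w\preceq q^{-1/2}+\delta$. Now

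   $$\mathbb E\langle\phi,h\rangle=\delta^2,\qquad\operatorname{Var}\langle\phi,h\rangle\le\delta^2B/n,\qquad\mathbb E\langle\phi^2,u\rangle\le\delta^2B+B^2/n.$$

   By (7), $\delta^2\lesssim B/n$. Hence $\delta^2\preceq1/(n\sqrt q)+1/n^2\le2/(n\sqrt q)$, which proves (9).

8. **Summation.** Give a pair $j,l$ in an output class $a$ the weight $\omega(j,l)=\theta_j\theta_l/\theta(a)$. By convexity, the cost with centers $\nu_a$ is at most $\int\|\mu_j-\mu_l\|_1\,d\omega$. Both marginals of $\omega$ are $\theta$, so

   $$\int d\omega\le N,\qquad\int n^{-1}d\omega\le2p,\qquad\int M^{-1}d\omega\le4r',$$

   where the last integral is over pairs of rows in terminal nodes.

   By Hölder's inequality, (6) and $Lp\le2N$, the integral of (8) is $\preceq(qr)^{1/2}(LpN)^{1/4}$. The integral of (9) is $\preceq q^{1/4}(pN)^{1/2}$, and it occurs only when $r^2>p$. The fourth power of the total is therefore $\preceq pqNr^2(N+q)$ when $r^2\le p$, and $\preceq pqN(pN+qr^2)$ otherwise. Dividing by $N^4$ proves Theorem 2. $\square$

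## 4 Lower bounds

Steps 1–4 complete Theorem 1, and steps 5–7 prove Theorem 3. The condition $r\le c_0p$ ensures that $p,q,N$ exceed a large constant.

1. **A second prior.** Let $g=\lfloor r/2\rfloor$ and $\lambda=N/(4gq)$. If $\lambda>1/2$, then $qr\lesssim N$ and the flat prior will suffice. Otherwise form $g$ known groups of $m=\lfloor p/g\rfloor$ rows, and set unused rows to zero. Each row gets an independent uniform label in $\{1,2\}$, and a cluster is a group together with a label.

   Independently for each group and column pair, declare the pair *heavy* with probability $\lambda$ and *light* otherwise. A heavy pair has all means equal to $1/m$. A light pair has means $x(1\pm\Delta\sigma)$, where now $x=\lambda/m$, with an independent sign $\sigma$ for each cluster. The total mass is at most $N$ except with probability $e^{-cN}$. The heavy–light device comes from distribution testing (see Diakonikolas and Kane, 2016).

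2. **Small loss reveals the labels.** In both priors $x\asymp N/(pq)$. Regard all pairs of the flat prior as light. Except with probability $r^2e^{-cq}$, every two clusters have opposite signs on at least $cq$ pairs that are light for both. Each such pair contributes at least $2x\Delta$ to $\|\boldsymbol X_{j:}-t\boldsymbol X_{l:}\|_1$, for every $t\ge0$. Thus rows in different clusters satisfy

   $$\min\{\theta_j,\theta_l\}\,\|\mu_j-\mu_l\|_1\ge b:=cN\Delta/p.$$

   Within one estimated class, all rows with $\theta_j\|\mu_j-x_{\hat z_j}\|_1<b/2$ must then lie in one true cluster. So some map from classes to labels is wrong on at most $Cp\,\ell(\hat z)/\Delta$ of the used rows.

3. **Information.** Product Poisson laws with mean vectors $u,u',h$ satisfy

   $$\int P_uP_{u'}/P_h=\exp\sum_e(u_e-h_e)(u'_e-h_e)/h_e .$$

   For the flat prior, use $\Delta=0$ as the reference law. Given $z$, the blocks formed by a cluster and a column pair are independent. A cluster of size $m_a$ contributes Kullback–Leibler divergence at most $\log\cosh(2m_ax\Delta^2)\le2m_a^2x^2\Delta^4$ per pair. Since $\mathbb E\sum_am_a^2\le2p^2/r$,

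   $$I(z;\boldsymbol A)\lesssim N^2\Delta^4/(qr).$$

   For the second prior, again use $\Delta=0$ as the reference. Given $z$, the blocks formed by a group and a column pair are independent. Let $P_{\rm h}$ be the law of a heavy block, and $P_\Delta$ the law of a light block averaged over its signs. The reference law is at least $\lambda P_{\rm h}$, so the $\chi^2$ divergence of a block is at most

   $$\frac1\lambda\int\frac{(P_\Delta-P_0)^2}{P_{\rm h}}=\frac{e^{2(1-\lambda)^2}}\lambda\Big(\mathbb E\,e^{2\lambda^2\Delta^2\xi}-1\Big)\lesssim\lambda^3\Delta^4 .$$

   Here $\xi=m^{-1}\sum_j\sigma_{z_j}\sigma'_{z_j}$, for two independent draws of the signs, is symmetric and lies in $[-1,1]$. Summing over blocks gives

   $$I(z;\boldsymbol A)\lesssim N^3\Delta^4/(qr)^2 .$$

4. **Fano's inequality.** Let $p_1\ge p/2$ be the number of used rows, and let $k\in\{r,2\}$ be the number of labels. Fix a partition with at most $p/4$ classes, and let $\eta$ be a small absolute constant. At most $k^{3p_1/4}$ label vectors agree with a class-constant vector outside $\eta p_1$ rows. By Fano's inequality, an estimator achieves such agreement with probability at most

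   $$\frac{I(z;\boldsymbol A)+\log2}{(p_1/4)\log k}.$$

   This is at most $1/4$ if $\Delta^4=c\min\{1,pqr\log r/N^2\}$ in the flat prior, or $\Delta^4=c\min\{1,pq^2r^2/N^3\}$ in the second prior. By step 2, with probability at least $1/2$ we have both $\boldsymbol X\in\mathcal P$ and $\ell(\hat z)\gtrsim\Delta$. Taking the larger $\Delta$ proves Theorem 1. $\square$

5. **From polynomials to cumulants.** We adapt the method of Schramm and Wein (2022) to Poisson noise. Under the flat prior, put $s_{ji}=\sigma_{z_ji}$ and $B=\mathbb 1\{z_1=z_2\}$. The function $\mathbb E[F\mid s]=\sum_\alpha a_\alpha s^\alpha$ is multilinear of degree at most $D$. For a set $\beta$ of indices $(j,i)$, put $\partial_\beta=\sum_{\alpha\supseteq\beta}a_\alpha s^{\alpha\setminus\beta}$.

   Let $\mathcal L_e$ be the likelihood ratio for flipping $s_e$. Given $s$, the variables $\mathcal L_e-1$ are independent and centered, with variance

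   $$\chi=\exp\big(8x\Delta^2/(1-\Delta^2)\big)-1\lesssim x\Delta^2,$$

   since the hypothesis gives $x\Delta^2\le1$. Also $\mathbb E[F\prod_{e\in\beta}(\mathcal L_e-1)\mid s]=\pm2^{|\beta|}\partial_\beta$. The inequalities of Bessel and Jensen give $\mathbb EF^2\ge\sum_\beta\chi^{-|\beta|}(\mathbb E\partial_\beta)^2$.

   Let $\kappa_\beta$ be the joint cumulant of $B$ and $(s_e)_{e\in\beta}$. The identity $\mathbb E[Bs^\alpha]=\sum_{\beta\subseteq\alpha}\kappa_\beta\,\mathbb Es^{\alpha\setminus\beta}$ yields $\mathbb E[FB]=\sum_\beta\kappa_\beta\,\mathbb E\partial_\beta$. Hence

   $$\mathrm{Corr}(F)^2\le\sum_{|\beta|\le D}\chi^{|\beta|}\kappa_\beta^2,\qquad\kappa_\emptyset=1/r. \tag{10}$$

6. **Counting.** This step follows Even et al. (2024). View $\beta$ as a bipartite graph between rows and column pairs, and add the edge $\{1,2\}$. By independence, $\kappa_\beta=0$ unless this graph is connected. By sign symmetry, $\kappa_\beta=0$ unless every column pair has even degree. Suppose then that $\beta$ has $2k$ edges, $u\le k$ column pairs, and $v$ rows including $1$ and $2$.

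   Matching the edges at each column pair gives a graph on the rows with $k$ edges, to which we add $\{1,2\}$. Its rank is the number of vertices minus the number of components. Let $t$ be the smallest rank over all matchings, so $1\le t\le k+1$. Merging the matched edges at each column pair restores connectivity and removes at most $k-u$ components. Hence $v-t\le1+k-u$.

   A product of signs has conditional mean zero given $z$ unless its edges can be matched with equal labels. Each moment is thus at most the sum of $r^{-\mathrm{rank}}$ over its matchings. Rank is subadditive, so the moment–cumulant formula gives $|\kappa_\beta|\le D^{Ck}r^{-t}$.

   There are at most $D^{Ck}$ shapes with $2k$ edges, and each has at most $p^{v-2}q^u$ embeddings. With $\zeta=\max\{1,p/r^2\}$ and $p\le q$,

   $$p^{v-2}q^ur^{-2t}\le r^{-2}(p/r^2)^{t-1}p^{k-u}q^u\le r^{-2}(\zeta q)^k.$$

   So (10) is at most $r^{-2}\sum_{k\ge0}(D^{C'}\chi^2\zeta q)^k$. The hypothesis says that $x^2\Delta^4\zeta q\le D^{-C}$, and the bound is at most $2r^{-2}$ for large $C$.

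7. **Clustering gives a large correlation.** Put $F_{jl}=1/|a|$ if $j$ and $l$ lie in a common estimated class $a$, and $F_{jl}=0$ otherwise. Then $\sum_{j\ne l}F_{jl}^2\le r$, so $\sum_{j\ne l}\sqrt{\mathbb EF_{jl}^2}\le p\sqrt r$.

   By step 2, with probability at least $1/2$, at least $3p/4$ rows carry the most frequent true label of their class. In that case Cauchy–Schwarz gives

   $$\sum_{j\ne l}F_{jl}\mathbb 1\{z_j=z_l\}\ge9p/16-r\ge p/2.$$

   Some pair therefore has $\mathrm{Corr}(F_{jl})\ge1/(4\sqrt r)$. $\square$

## 5 Proofs of the lemmas

**Proof of Lemma 1.** Assume $\sigma=\alpha+\beta>0$, and put $u=(\alpha-\beta)/\sigma$ and $J=f+g$. Conditioning on $J$ gives $\mathbb Es=u(1-e^{-\sigma})$. Hence

$$\mathbb EW=d-(\alpha-\beta)e^{-\sigma}\ge d-(\alpha-\beta)e^{-2\beta}.$$

Let $Y=W-\mathbb EW$. By Cauchy–Schwarz, it suffices to bound both $\mathbb Ee^{-2\lambda Y}$ and $\mathbb Ee^{4\lambda^2\alpha s^2}$ by $\exp(C\lambda^2(d+\min\{1,\sigma\}))$. We use

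$$\mathbb Ee^{-2\lambda Y}\le1+2\lambda^2\,\mathbb E[Y^2e^{2\lambda|Y|}].$$

If $\sigma<1$, then $|W|\le3J$, so the last expectation is $O(\sigma)$. Also $\alpha s^2\le\sigma$. This settles the case.

If $\sigma\ge1$, then $d\asymp\sigma u^2$. Put $Z=(|f-\alpha|+|g-\beta|)/\sqrt\sigma$ and $Q=\min\{Z^2,Z\sqrt\sigma\}$. Bernstein's inequality gives $\mathbb Ee^{c_1Q}\le C$. The variable

$$\xi=s-u=\big[(f-g)-(\alpha-\beta)-s(J-\sigma)\big]/\sigma$$

satisfies $|\xi|\le2\min\{Z/\sqrt\sigma,1\}$. Since $W-\sigma u^2=\sigma u\xi+(u+\xi)(\sigma-J)$, we obtain

$$|W-\sigma u^2|\le3\sqrt{\sigma u^2Q}+5Q,\qquad\alpha s^2\le2\sigma u^2+8Q.$$

The second inequality and Jensen's inequality give the bound for $\mathbb Ee^{4\lambda^2\alpha s^2}$. The first gives $Y^2\lesssim(d+1)(Q+1)^2$ and, for small $\lambda$, $2\lambda|Y|\le C\lambda^2d+c_1(Q+1)/2$. Therefore

$$\mathbb Ee^{-2\lambda Y}\le1+C\lambda^2(d+1)e^{C\lambda^2d}\le e^{C'\lambda^2(d+1)}.\qquad\square$$

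**Proof of Lemma 2.** Write the copies as $A=X+E$ and $A'=X+E'$, and let $\hat G=(AA'^T+A'A^T)/2$. Obtain $\tilde G$ by keeping the positive parts of its $k$ largest eigenvalues. Run a constant-factor k-means algorithm (Kanungo et al., 2004) on points with Gram matrix $\tilde G$.

Let $V$ be an orthonormal basis of the row space of $X$. Put $\bar E=(E+E')/2$ and $Y=X+\bar EVV^T$. Then $Y$ has rank at most $k$, and

$$\hat G-YY^T=(EE'^T+E'E^T)/2-\bar EVV^T\bar E^T.$$

By Mirsky's (1960) inequality, $\tilde G$ is a best positive semidefinite approximation to $\hat G$ of rank at most $k$, in every unitarily invariant norm. Use the sum of the $2k$ largest singular values. Since $\tilde G-YY^T$ has rank at most $2k$,

$$\|\tilde G-YY^T\|_*\le\eta:=4k\|EE'^T\|+2\|\bar EV\|_F^2.$$

A partition with averaging projection $P$ has k-means cost $\operatorname{tr}((I-P)G)$ on a Gram matrix $G$. So its costs on $\tilde G$ and $YY^T$ differ by at most $\eta$. Moreover $\|Y-X\|_F^2\le\eta$, and the true partition has cost zero on $X$. The computed partition thus has cost $O(\eta)$ on $X$.

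We have $\mathbb E\|\bar EV\|_F^2\le kL$. For the other term, write $EE'^T=\sum_iZ_i$ with $Z_i=E_{:i}E_{:i}'^T$, and let $t=\log(2p'q')$. For independent centered matrices, Tropp (2016) gives

$$\mathbb E\Big\|\sum_iZ_i\Big\|\lesssim\sqrt{tv}+t\big(\mathbb E\max_i\|Z_i\|^2\big)^{1/2},\qquad v=\Big\|\sum_i\mathbb EZ_iZ_i^T\Big\|\vee\Big\|\sum_i\mathbb EZ_i^TZ_i\Big\|.$$

Both matrices in $v$ are diagonal, and $v\le nL$. Given its total $J$, a column is multinomial. Its distance from its conditional mean has expectation at most $\sqrt J$ and has bounded differences in the $J$ draws. Together with Poisson moment bounds for $J$, this gives $(\mathbb E\|E_{:i}\|^a)^{1/a}\lesssim a\sqrt L$ for $a\ge1$. Taking $a\asymp t$ gives $(\mathbb E\max_i\|Z_i\|^2)^{1/2}\lesssim t^2L$. $\square$

**Proof of Lemma 3.** For each $j$, each $\phi$, and each power of two $1\le n\le\theta_j$, thinning gives $\Lambda$ independent samples of $\langle\phi,\mathrm{Poi}(n\mu_j)\rangle$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with the stated probability all their empirical distribution functions are uniformly within $0.01$ of the true ones.

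Call $j,l$ compatible if their empirical distribution functions are within $0.02$ for all $\phi$ and all $n\le\min\{\theta_j,\theta_l\}$. Repeatedly take an unassigned row of largest degree as a pivot, and form a class from all unassigned rows compatible with it. Rows of one true cluster are compatible, so the pivots lie in distinct clusters. There are thus at most $r$ classes.

Let $j,l$ share a class, and put $n=\min\{\theta_j,\theta_l\}$. Comparing both with the pivot shows that their true distribution functions at scale $n$ are within $0.06$. By Chebyshev's inequality, their means differ by at most twice the sum of their standard deviations:

$$n|\langle\phi,\mu_j-\mu_l\rangle|\le2\sqrt{n\langle\phi^2,\mu_j\rangle}+2\sqrt{n\langle\phi^2,\mu_l\rangle}.$$

Squaring gives the claim. $\square$

**Remark 1.** For $q=p^{K-1}$ and $N\asymp p^K$, Theorem 2 gives $\ell\preceq\sqrt r\,p^{-K/4}$. This is the exponent of Hu (2021) after division by the total degree, and it needs no bound on $\theta_{\max}$ and no structure on the other modes. Thus k-means is enough for the k-median loss, provided that it is run on rows of comparable degree, after columns are split, and only to propose test functions.

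**Remark 2.** The results concern Poisson counts with at most $r$ distinct normalized rows. We do not treat Bernoulli noise or misspecification. The lower bounds are for $\mathcal P$, and they need not hold when every mode has block structure. Theorem 3 concerns polynomials and does not prove hardness for all efficient algorithms. The factor of at most $(\log r)^{1/4}$ between the bounds of Theorem 1 remains open for $N<qr$.
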